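# Query Complexity of Quantum Channel Discrimination: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha and Wilde bounded the number of adaptive queries needed to tell two quantum channels apart, from below by the geometric channel fidelity and from above by a Chernoff quantity. In this paper, we give a short, self-contained proof of their theorem with the same constants. The lower bounds follow from an induction that removes the first query of a protocol and uses only the spectral theorem and the scalar Hölder inequality. No chain rule or data-processing inequality for a quantum divergence is needed. The upper bound follows from a symmetric form of an argument of Ozawa. The same induction also gives their refined bounds for arbitrary priors, with a stronger lower bound and a wider range of error probabilities.

## I. Introduction

The error probability in discriminating many copies of two quantum states decays at the rate given by the quantum Chernoff bound [1, 2]. Channels are harder to analyze, because each input may depend on earlier outputs, and such adaptivity can help [3].

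The usual way to limit adaptive strategies is to follow a quantum divergence through the protocol [4]. A chain rule bounds its growth at each query, and data processing controls the operations between queries. For the geometric Rényi divergence, chain rules were proved in [5, 6]. Berta and Tomamichel [7] gave a short derivation of them from data processing and Matsumoto's reverse test [8].

Recently, Nuradha and Wilde [9] used this method to study query complexity, the least number of channel uses that achieves a prescribed error. Their main result is [9, Theorem 8], and [9, Theorem 13] refines its dependence on the priors. Later work gives bounds based on the Bures distance [10] and treats processes without a definite causal order [11].

The shortest earlier proof of the main result that we know is that of [9], with the chain rule proved as in [7] and the Chernoff inequality proved by Ozawa's method [12]. Its lower bounds use:

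- the reverse test, data processing, and the chain rule for the geometric fidelity;
- the comparison of the geometric and Uhlmann fidelities;
- a weighted Fuchs–van de Graaf inequality and the Helstrom–Holevo theorem.

In this work, we keep only the formula for the reverse test, which is a spectral decomposition. We apply it to the two possible outputs of the *first* query and treat everything after that query as a single measurement. All estimates then concern outcome probabilities, so scalar inequalities suffice.

**Contributions:** Proposition 2 bounds the two outcome distributions of any adaptive strategy. From it we deduce the lower bounds of Theorem 4, which is [9, Theorem 8] in full. We also deduce Theorem 5, which strengthens [9, Theorem 13] and relaxes its condition $\varepsilon<p/64$ to $\varepsilon\le p/16$.

The closest earlier argument is [7, Proposition 3], which applies Matsumoto's decomposition to one channel use. Our change is to apply it to the whole remainder of the protocol, where the quantum data-processing step of [7] becomes Hölder's inequality. A classical analogue of Proposition 2 is [13, Lemma 3], and the choice of order and the two-outcome estimate in Theorem 5 also come from [13]. For the upper bound we only rearrange Ozawa's proof and claim no new idea.

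## II. Preliminaries and Notations

Systems are finite-dimensional until Appendix B, which covers separable Hilbert spaces. We write $X_+$ for the positive part of a Hermitian operator $X$, and $X^0$ for the support projection of $X\ge0$. We set $a/0=\infty$ and $a/\infty=0$ for $a\in(0,\infty]$.

Beyond basic linear algebra, we use two textbook facts.

1. Hölder's inequality: for $a_x,b_x\ge0$ and $s\in(0,1)$,
$$\Big(\sum_x a_x\Big)^s\Big(\sum_x b_x\Big)^{1-s}\ge\sum_x a_x^s\,b_x^{1-s}.\tag{1}$$
2. The Löwner–Heinz inequality [14, Chapter V]: if $0\le X\le Y$ and $s\in[0,1]$, then $X^s\le Y^s$. This is needed only for the upper bound.

### A. Quantum Information-Theoretic Quantities

**Definition 1.** For states $\rho$ and $\sigma$, put $\sigma_\eta:=\sigma+\eta I$ and
$$Q_s(\rho\|\sigma):=\operatorname{Tr}[\rho^s\sigma^{1-s}],\qquad s\in[0,1],$$
$$\widehat Q_s(\rho\|\sigma):=\lim_{\eta\downarrow0}\operatorname{Tr}\!\big[\sigma_\eta(\sigma_\eta^{-1/2}\rho\,\sigma_\eta^{-1/2})^s\big],\qquad s\in(0,1).\tag{2}$$
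For channels $\mathcal N$ and $\mathcal M$ from $A$ to $B$, put
$$\widehat Q_s(\mathcal N\|\mathcal M):=\inf_\omega\widehat Q_s(\mathcal N(\omega)\|\mathcal M(\omega)),\qquad C_s(\mathcal N\|\mathcal M):=-\ln\inf_\omega Q_s(\mathcal N(\omega)\|\mathcal M(\omega)).$$
The infima run over all reference systems $R$ and all states $\omega$ on $RA$. The geometric channel fidelity and its associated distance are given by
$$\widehat F(\mathcal N,\mathcal M):=\widehat Q_{1/2}(\mathcal N\|\mathcal M)^2,\qquad d_{\widehat F}(\mathcal N,\mathcal M)^2:=2\Big(1-\sqrt{\widehat F(\mathcal N,\mathcal M)}\Big).$$

These are the quantities used in [9].

### B. Setup

We describe adaptive protocols recursively. A *0-query tester* on a system $S$ is a measurement of $S$ with finitely many outcomes. An *$n$-query tester* on $S$ applies a channel $\mathcal A$ from $S$ to $RA$, sends $A$ through the unknown channel, and then runs an $(n-1)$-query tester on $RB$.

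Given a tester and an input state $\omega$, let $u_y(\omega)$ be the probability of outcome $y$ when every query is answered by $\mathcal N$. Define $v_y(\omega)$ in the same way for $\mathcal M$. Both extend to positive linear functionals of the input.

An *$n$-query strategy* is an initial state together with an $n$-query tester whose two outcomes are the guesses "$\mathcal N$" and "$\mathcal M$". Absorbing the first channel into the initial state shows that this is exactly the model of [9]. We write $\alpha$ for the probability of a wrong guess under $\mathcal N$, and $\beta$ for that under $\mathcal M$.

## III. A Bound for Adaptive Strategies

In this section, we prove the one inequality behind all of our lower bounds.

**Proposition 2.** *Let $s\in(0,1)$ and $\kappa:=\widehat Q_s(\mathcal N\|\mathcal M)$. For every $n$-query tester and every state $\omega$,*
$$\sum_y u_y(\omega)^s\,v_y(\omega)^{1-s}\ge\kappa^n.$$
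*In particular, every $n$-query strategy satisfies*
$$(1-\alpha)^s\beta^{1-s}+\alpha^s(1-\beta)^{1-s}\ge\widehat Q_s(\mathcal N\|\mathcal M)^n.\tag{3}$$

*Proof.* We use induction on $n$. For $n=0$ we have $u_y=v_y$, and the sum equals $1$.

Let $n\ge1$, and let $u'_y,v'_y$ belong to the $(n-1)$-query tester that follows the first query. For $\rho,\sigma\ge0$ on $RB$, define the continuous function
$$H(\rho,\sigma):=\sum_y u'_y(\rho)^s\,v'_y(\sigma)^{1-s}.$$
By the induction hypothesis and scaling, $H(W,W)\ge\kappa^{n-1}\operatorname{Tr}W$ for all $W\ge0$.

Suppose that $\sigma$ is invertible. Take a spectral decomposition $\sigma^{-1/2}\rho\,\sigma^{-1/2}=\sum_x r_x\Pi_x$ with $\sum_x\Pi_x=I$, and put $W_x:=\sigma^{1/2}\Pi_x\sigma^{1/2}\ge0$. Then
$$\rho=\sum_x r_xW_x,\qquad\sigma=\sum_xW_x.$$
Using linearity and applying (1) for each $y$, we obtain
$$H(\rho,\sigma)\ge\sum_x r_x^s\,H(W_x,W_x)\ge\kappa^{n-1}\sum_x r_x^s\operatorname{Tr}W_x=\kappa^{n-1}\operatorname{Tr}\!\big[\sigma(\sigma^{-1/2}\rho\,\sigma^{-1/2})^s\big].$$
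For arbitrary states, apply this to $\rho$ and $\sigma_\eta$ and let $\eta\downarrow0$. This gives
$$H(\rho,\sigma)\ge\kappa^{n-1}\,\widehat Q_s(\rho\|\sigma).\tag{4}$$

The first query receives the same state $\omega':=\mathcal A(\omega)$ under both hypotheses. Hence, by (4) and the definition of $\kappa$,
$$\sum_y u_y(\omega)^s\,v_y(\omega)^{1-s}=H(\mathcal N(\omega'),\mathcal M(\omega'))\ge\kappa^{n-1}\cdot\kappa.\qquad\blacksquare$$

## IV. Problem Statement for Query Complexity

**Definition 3 (Query Complexity).** Fix channels $\mathcal N$ and $\mathcal M$, priors $p\in(0,1)$ and $q=1-p$, and $\varepsilon\in[0,1]$. Let $p_e(n)$ be the infimum of $p\alpha+q\beta$ over all $n$-query strategies. The query complexity is
$$n^*:=\inf\{n\in\{1,2,\dots\}:p_e(n)\le\varepsilon\},$$
with $\inf\emptyset=\infty$.

**Remark 1 (Trivial Cases).** If $\varepsilon\ge\min\{p,q\}$, then guessing the likelier channel shows that $n^*=1$. Also $n^*=1$ if $p_e(1)=0$.

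The hypotheses of [9, Theorem 8] exclude both cases. They require $\varepsilon<p^sq^{1-s}$ for all $s\in[0,1]$, which rules out the first. They also forbid a pure input with $R\cong A$ whose two outputs are orthogonal, which rules out the second. Indeed, by linearity, the Schmidt decomposition and compactness, $p_e(1)$ is attained on a pure input with $R\cong A$, and zero error forces orthogonal outputs.

## V. Query Complexity of Channel Discrimination

In this section, we turn (3) into bounds on $n^*$, first at $s=1/2$ and then at an order adapted to the priors.

### A. Symmetric Binary Channel Discrimination

**Theorem 4** ([9, Theorem 8]). *Suppose that $\varepsilon<\min\{p,q\}$ and $p_e(1)>0$. Then*
$$\max\left\{\frac{\ln\frac{pq}{\varepsilon(1-\varepsilon)}}{-\ln\widehat F(\mathcal N,\mathcal M)},\ \frac{1-\frac{\varepsilon(1-\varepsilon)}{pq}}{d_{\widehat F}(\mathcal N,\mathcal M)^2}\right\}\le n^*\le\left\lceil\inf_{s\in[0,1]}\frac{\ln\frac{p^sq^{1-s}}{\varepsilon}}{C_s(\mathcal N\|\mathcal M)}\right\rceil.$$

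*Proof.* See Appendix A. $\blacksquare$

The Holevo channel fidelity equals $\exp(-2C_{1/2}(\mathcal N\|\mathcal M))$, so the choice $s=1/2$ gives the two-fidelity bounds of [9, Corollary 9].

### B. Alternative Characterization of Query Complexity

For $0<\varepsilon<p\le1/2$, follow [13] and define
$$\lambda:=\frac{\ln(q/\varepsilon)}{\ln(q/\varepsilon)+\ln(p/\varepsilon)}\in[\tfrac12,1),\qquad\ell:=\lambda\ln\frac p\varepsilon=(1-\lambda)\ln\frac q\varepsilon.$$

**Theorem 5.** *Suppose that $p\le1/2$, $0<\varepsilon\le p/16$, and $p_e(1)>0$. Then*
$$\left\lceil\frac{\ell/2}{-\ln\widehat Q_\lambda(\mathcal N\|\mathcal M)}\right\rceil\le\left\lceil\frac{\ell-\ln2}{-\ln\widehat Q_\lambda(\mathcal N\|\mathcal M)}\right\rceil\le n^*\le\left\lceil\frac{2\ell}{C_\lambda(\mathcal N\|\mathcal M)}\right\rceil.$$

*Proof.* Since $\ln(p^\lambda q^{1-\lambda}/\varepsilon)=2\ell$, the upper bound follows by taking $s=\lambda$ in Theorem 4.

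For the lower bound, consider an $n$-query strategy with error $\xi=p\alpha+q\beta$. Then $\alpha\le\xi/p$ and $\beta\le\xi/q$, so (3) gives
$$\widehat Q_\lambda(\mathcal N\|\mathcal M)^n\le\alpha^\lambda+\beta^{1-\lambda}\le(\xi/p)^\lambda+(\xi/q)^{1-\lambda}.$$
If $p_e(n)\le\varepsilon$, taking the infimum over strategies yields $\widehat Q_\lambda(\mathcal N\|\mathcal M)^n\le2e^{-\ell}$. Taking logarithms proves the middle inequality, since $n$ is an integer. The first inequality holds because $\ell\ge\frac12\ln16=2\ln2$. $\blacksquare$

**Remark 2.** The two outer bounds are those of [9, Theorem 13]. The proof there passes through the Nussbaum–Szkoła distributions and loses a factor of two in the error probability. Avoiding that step recovers the classical threshold $p/16$ of [13, Theorem 2]. None of the lower bounds in Theorems 4 and 5 uses the assumption $p_e(1)>0$.

## VI. Conclusion

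We proved the general bounds of [9] for symmetric binary channel discrimination from the spectral theorem, Hölder's inequality, and the Löwner–Heinz inequality. The simplification comes from the direction of the induction. Once the first query is removed, the hypothesis concerns classical outcome distributions, and the geometric divergence enters only through its definition.

A question for future work is whether a similar induction gives the sharper bounds of [9] for classical–quantum channels, which are proved there by amortization [4].

## Appendix A: Proof of Theorem 4

We omit the arguments $\mathcal N,\mathcal M$ from $C_s$, $\widehat F$ and $d_{\widehat F}$.

**Upper bound.** Feed the $n$ queries with independent copies of a state $\omega$ on $RA$, and put
$$X:=p\,\mathcal N(\omega)^{\otimes n},\qquad Y:=q\,\mathcal M(\omega)^{\otimes n},\qquad Z:=Y+(X-Y)_+.$$
Measure the support projection of $(X-Y)_+$, and guess $\mathcal N$ exactly when that outcome occurs. The error of this strategy is
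$$\operatorname{Tr}X-\operatorname{Tr}(X-Y)_+=\operatorname{Tr}[X+Y-Z].$$
We have $Z\ge X$ and $Z\ge Y$, and the product of two positive operators has nonnegative trace. The Löwner–Heinz inequality therefore gives, for $s\in[0,1]$,
$$\begin{aligned}0&\le\operatorname{Tr}\big[(Z^s-X^s)(Z^{1-s}-Y^{1-s})\big]\\&=\operatorname{Tr}\big[Z-X^sZ^{1-s}-Z^sY^{1-s}+X^sY^{1-s}\big]\\&\le\operatorname{Tr}[Z-X-Y]+\operatorname{Tr}[X^sY^{1-s}].\end{aligned}$$
So the error is at most $\operatorname{Tr}[X^sY^{1-s}]=p^sq^{1-s}Q_s(\mathcal N(\omega)\|\mathcal M(\omega))^n$. Taking the infimum over $\omega$ gives
$$p_e(n)\le p^sq^{1-s}e^{-nC_s}.\tag{5}$$

It remains to choose $n$. Put $L_s:=\ln(p^sq^{1-s}/\varepsilon)$ and $r:=\inf_sL_s/C_s$. We have $L_s\ge\ln(\min\{p,q\}/\varepsilon)>0$, while (5) with $n=1$ gives $C_s\le K:=-\ln p_e(1)<\infty$. Hence $r>0$.

If $r=\infty$, there is nothing to prove. Otherwise, let $n:=\lceil r\rceil\ge1$. For every $\delta>0$, some $s$ satisfies $L_s\le(n+\delta)C_s$, and then
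$$p_e(n)\le\varepsilon e^{L_s-nC_s}\le\varepsilon e^{\delta K}.$$
Letting $\delta\downarrow0$ shows that $n^*\le n$.

**Lower bound 1.** Consider an $n$-query strategy with error $\xi=p\alpha+q\beta$. By (3) and then (1), both with $s=1/2$,
$$\sqrt{pq\,\widehat F^{\,n}}\le\sqrt{p(1-\alpha)\cdot q\beta}+\sqrt{q(1-\beta)\cdot p\alpha}\le\sqrt{(1-\xi)\,\xi}.$$
Suppose that $p_e(n)\le\varepsilon$, and let $\xi$ tend to $p_e(n)$. Since $\varepsilon<1/2$ and $t(1-t)$ increases on $[0,1/2]$,
$$\widehat F^{\,n}\le\frac{\varepsilon(1-\varepsilon)}{pq}<1.\tag{6}$$
Taking logarithms gives the first lower bound. If $\widehat F=1$, or if $\varepsilon=0<\widehat F$, then no $n$ satisfies (6), and $n^*=\infty$ as claimed.

**Lower bound 2.** By (6) and Bernoulli's inequality,
$$1-\frac{\varepsilon(1-\varepsilon)}{pq}\le1-\Big(\sqrt{\widehat F}\Big)^{2n}\le2n\Big(1-\sqrt{\widehat F}\Big)=n\,d_{\widehat F}^{\,2}.\qquad\blacksquare$$

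## Appendix B: Separable Hilbert Spaces

In infinite dimensions $\sigma+\eta I$ is not trace class, so we replace (2) by its standard extension [15]. On the support of $G:=\rho+\sigma$ there is a unique operator $0\le T\le I$ with $\rho=G^{1/2}TG^{1/2}$, and one defines
$$\widehat Q_s(\rho\|\sigma):=\operatorname{Tr}\big[G\,T^s(I-T)^{1-s}\big].$$
In finite dimensions this agrees with (2). With this definition, Proposition 2 and Theorems 4 and 5 hold as stated.

For the lower bounds, only (4) needs another look. Choose operators $T_k=\sum_xt_x\Pi_x$ with finite spectrum in $[0,1]$ such that $\|T_k-T\|\to0$. Put
$$W_x:=G^{1/2}\Pi_xG^{1/2},\qquad\rho_k:=\sum_xt_xW_x,\qquad\sigma_k:=\sum_x(1-t_x)W_x.$$
As before, (1) and the induction hypothesis give
$$H(\rho_k,\sigma_k)\ge\kappa^{n-1}\sum_xt_x^s(1-t_x)^{1-s}\operatorname{Tr}W_x=\kappa^{n-1}\operatorname{Tr}\big[G\,T_k^s(I-T_k)^{1-s}\big].$$
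Since $\|\rho_k-\rho\|_1=\|\sigma_k-\sigma\|_1\le2\|T_k-T\|$, the left side tends to $H(\rho,\sigma)$. The right side tends to $\kappa^{n-1}\widehat Q_s(\rho\|\sigma)$ by norm continuity of the functional calculus. This proves (4).

The proof of the upper bound is unchanged, because all the products in it are trace class by the Hölder inequality for Schatten norms. $\blacksquare$
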